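# Optimal Computational Cloaking for Physical Sensor Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In computational cloaking, sensors add Gaussian noise to linear measurements of a set of sources, and both privacy and error are measured in the Earth Mover Distance. We ask which linear physical process makes the best cloak. For $k\ge3$ sources on any graph of bounded doubling dimension, we determine up to a constant factor the least error attainable by any measurement matrix and any recovery algorithm. Until it saturates, this error is $k\eta\sqrt{\Lambda\log\Lambda}$, where $\eta$ is the privacy radius and $\Lambda$ counts the relevant length scales. We then show that heat diffusion, read at times $1,4,16,\dots$, attains the optimum on grids and on all vertex-transitive graphs of bounded doubling dimension. A bounded number of reading times can cost a polynomial factor, and on a graph with a bottleneck diffusion can fail entirely.

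## 1 Introduction

Picture a building whose thermal sensors must report on a furnace and a candle at once. A privacy guarantee in the Earth Mover Distance (EMD) hides the furnace within a small region and the candle within a large one. A useful release should reveal each to roughly that accuracy, without knowing their strengths in advance. It must therefore work at many length scales, and all of them draw on one privacy budget.

Gilbert and McMillan [11] proposed letting physics do much of the hiding, and called this *computational cloaking*. Diffusion makes nearby sources look alike, so little added noise is needed. However, the same smoothing makes that noise more damaging, so the size of the noise does not tell us whether diffusion is a good cloak. In this paper we compare it with every alternative. **If we could choose the linear physical process freely, how accurate could private recovery be, and how close does diffusion come?**

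### 1.1 Source Localization

The possible locations are the $n$ vertices of a connected graph $G$, with shortest path metric $d$, closed balls $B(x,r)$ and Laplacian $L$. Let $K\ge2$ be a *doubling constant*: for every real $r>0$, each ball of radius $2r$ is covered by $K$ balls of radius $r$. The letters $c,C$ and the symbols $O(\cdot)$, $\asymp$ involve positive constants depending only on $K$. We write $\log$ for the base 2 logarithm and $e_x$ for a standard basis vector.

A *source vector* is a probability vector $f$ on the vertices, and $\mathcal S_k$ is the set of source vectors with at most $k$ non-zero entries. We assume nothing about the strengths or separation of the sources.

**Definition 1.** If the entries of $v$ sum to zero, let $\|v\|_E=\max\{\langle v,g\rangle: g\text{ is 1-Lipschitz}\}$. By Kantorovich duality, $\mathrm{EMD}(f,f')=\|f-f'\|_E$ is the least cost of transporting $f$ to $f'$.

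Unmarked norms are Euclidean. The sensors release
$$\tilde y=Mf+N(0,I_m).$$
The matrix $M$ and its number of rows are arbitrary. Unequal noise levels are absorbed by rescaling the rows. We write $M_x$ for the column at $x$.

### 1.2 Differential Privacy

Fix $\alpha\ge1$, $0<\epsilon\le1$ and $0<\delta\le1/10$. As in [11], two source vectors are *neighbours* if their EMD is at most $\alpha$. The condition $\alpha\ge 1$ says that a move along one edge is protected.

**Definition 2.** The matrix $M$ is *private* if its release is $(\epsilon,\delta)$-differentially private, that is, $\mathbb P_f(\tilde y\in E)\le e^\epsilon\,\mathbb P_{f'}(\tilde y\in E)+\delta$ for all neighbours $f,f'$ and all events $E$.

Each sensor adds its own noise, and the guarantee covers all readings jointly. Let $\Delta$ be the maximum of $\|M(f-f')\|$ over neighbours, and let $\Phi$ be the standard normal distribution function. Balle and Wang [4] show that privacy is equivalent to
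$$\Phi(\Delta/2-\epsilon/\Delta)-e^\epsilon\Phi(-\Delta/2-\epsilon/\Delta)\le\delta.$$
This says $\Delta\le1/\kappa$ for a number $\kappa=\kappa(\epsilon,\delta)$. In our range, $1\le\kappa\le\sqrt{2\ln(1.25/\delta)}/\epsilon$. We call $\eta=\kappa\alpha$ the *privacy radius*.

### 1.3 Optimal Cloaking Precisely

The error of a matrix and the error of the best cloak are
$$\mathrm{Err}_k(M)=\inf_{\hat f}\sup_{f\in\mathcal S_k}\mathbb E\,\mathrm{EMD}(f,\hat f(\tilde y)),\qquad \mathrm{Opt}_k=\inf_{M\text{ private}}\mathrm{Err}_k(M).$$
Let $\rho_k$ be the least radius for which $k$ balls cover $G$. Put
$$k_*=\min\{k:k\eta\ge\rho_k\},\qquad \Lambda_k=2+\log\max\Big\{1,\frac{\rho_k}{k\eta}\Big\}.$$
Thus $\Lambda_k$ counts the scales between $k\eta$, within which a source of strength $1/k$ is hidden, and $\rho_k$, the spacing of $k$ evenly spread sources.

**Theorem 3.** *Suppose $k_*\ge4$. Then*
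$$\mathrm{Opt}_k\asymp\begin{cases}\eta& k=1,\\ k\eta\sqrt{\Lambda_k\log\Lambda_k}&3\le k<k_*,\\ k_*\eta&k\ge k_*,\end{cases}$$
*and $c\eta\sqrt{\Lambda_2}\le\mathrm{Opt}_2\le C\eta\sqrt{\Lambda_2\log\Lambda_2}$. The lower bounds have absolute constants, so they hold uniformly over all connected graphs.*

If $k_*<4$ then $G$ has diameter $O(\eta)$, and a fixed guess has error $O(\eta)$. We do not close the gap of $\sqrt{\log\Lambda_2}$ at $k=2$.

Our second main result, Theorem 15, is that diffusion attains the optimum for every $k\ge3$ when $G$ is vertex-transitive. Table 1 illustrates the results.

**Table 1.** Error divided by $\eta$ on the $n$-cycle, for fixed $k\ge3$ and large $N=n/\eta$.

| Measurements | Error$/\eta$ |
|---|---|
| Diffusion read at any one time | $\Omega(N^{1/3})$ |
| Diffusion read at any $p$ times | $\Omega(N^{1/(2p+1)})$ |
| Diffusion read at times $1,4,16,\dots$ | $\Theta(\sqrt{\log N\log\log N})$ |
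| Best private matrix | $\Theta(\sqrt{\log N\log\log N})$ |

### 1.4 Related Work

The closest work is [11], which builds on Li, Osher and Tsai [15]. It gives upper and lower bounds for one reading of the heat kernel on an interval, where the upper bound concerns separated unit sources. On graphs it gives sensitivity bounds and experiments. Pena, Bresson and Vandergheynst [17] suggested that several reading times might reduce the sensitivity of source localization to the diffusion time. Optimising the measurements before adding noise is the idea of the matrix mechanism [14]. We know of no earlier determination of the best matrix for cloaking, or proof that a physical process attains it.

Imola, Roy Chowdhury and Chaudhuri [12] study EMD privacy for linear queries and frequency estimation. Boedihardjo, Strohmer and Vershynin [5] characterise the accuracy of a trusted curator under metric privacy. For unrestricted measures on $[0,1]^D$ their rate has exponent $1/(D+1)$, as does the last case of Theorem 3 on a rescaled grid. Backurs et al. [3] show that $\mathcal S_k$ has doubling dimension $O(k\log\log s)$ on an $s\times s$ grid. Our factor $\sqrt{\log\Lambda}$ has the same origin as their double logarithm, namely the choice of a scale for each source. Amir and Dym [1] prove a related qualitative obstruction: weighted measures with two atoms have no bi-Lipschitz embedding into a Euclidean space.

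Our algorithm borrows the top-down search of Indyk and Price [13], the geometrically varying noise of Ghazi et al. [10], and the greedy selection of balls of Mettu and Plaxton [16]. Dupré la Tour, Henzinger and Saulpic [9] use the Mettu–Plaxton approach for private clustering. The papers [9, 10] protect one user's contribution to an aggregate, which leads to different rates. Lemma 6 is a discrete form of a classical square function estimate for Lipschitz curves. The Appendix uses a standard path counting argument [7, 8] and the locality of Chebyshev polynomials, as in Carne [6].

## 2 Privacy of Measurements and Arbitrary Matrices

### 2.1 Private Matrices

The converse part of the next lemma is the sensitivity bound of [11].

**Lemma 4.** *If $M$ is private then*
$$\|M_x-M_y\|\le\max\{d(x,y)/\eta,\,1\}\quad\text{for all }x,y.\tag{1}$$
*Conversely, if $\|M_x-M_y\|\le1/\eta$ on every edge then $M$ is private.*

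**Proof.** Moving mass $\min\{1,\alpha/d(x,y)\}$ from $x$ to $y$ shows that $\|M_x-M_y\|\le\max\{d(x,y),\alpha\}/\eta$, and $\alpha\le\eta$. For the converse, summing along an optimal flow gives $\|Mv\|\le\|v\|_E/\eta$. ∎

We compare matrices using a standard fact about Gaussian noise.

**Lemma 5.** *If $\|M'v\|\le\|Mv\|$ for all $v$, then the release of $M'$ can be simulated from the release of $M$.*

**Proof.** We can write $M'=UM$ with $U$ a contraction. Output $U\tilde y$ plus independent $N(0,I-UU^\top)$ noise. ∎

### 2.2 A Lower Bound for Every Matrix

Along a shortest path, the columns of a private matrix trace a curve that is Lipschitz at scales above $\eta$. Such a curve is nearly straight at most scales, so it barely registers mass spreading symmetrically from a point. Label the vertices of a shortest path $0,\dots,R$ and put
$$D_{x,h}=(e_{x-h}+e_{x+h}-2e_x)/h,\qquad\text{so that }\|D_{x,h}\|_E=2.$$

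**Lemma 6.** *Let $M$ satisfy (1). Let $h_i=2^{i-1}h_1$, for $1\le i\le\ell$, be integers with $h_1\ge\eta$ and $h_\ell\le R/4$. Then some $x\in[h_\ell,R-h_\ell]$ satisfies*
$$\sum_{i=1}^\ell\|MD_{x,h_i}\|^2\le16/\eta^2.$$

**Proof.** Let $\gamma(x)=M_x$, extended to $\mathbb Z$ by its values at the two endpoints. Put $\mathcal E(h)=h^{-2}\sum_{x\in\mathbb Z}\|\gamma(x+h)-\gamma(x)\|^2$. At most $2R$ terms of $\mathcal E(h_1)$ are non-zero, so (1) gives $\mathcal E(h_1)\le2R/\eta^2$. By the parallelogram law,
$$h^{-2}\sum_{x\in\mathbb Z}\|\gamma(x+h)+\gamma(x-h)-2\gamma(x)\|^2=4\mathcal E(h)-4\mathcal E(2h).$$
The sum over $h=h_1,\dots,h_\ell$ telescopes to at most $8R/\eta^2$. There are at least $R/2$ admissible $x$, so one of them satisfies the claim. ∎

**Theorem 7.** *There is an absolute $c>0$ such that every private $M$ satisfies*

*(a) $\mathrm{Err}_k(M)\ge ck\eta\sqrt{\Lambda_k}$ for $2\le k<k_*$;*

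*(b) $\mathrm{Err}_k(M)\ge ck\eta\sqrt{\Lambda_k\log\Lambda_k}$ for $3\le k<k_*$.*

**Proof.** Write $\rho=\rho_k$ and $\Lambda=\Lambda_k$. The integer $\rho$ exceeds $k\eta\ge2$. No $k$ balls of radius $\rho-1$ cover $G$, so a greedy choice gives $k$ vertices at mutual distance at least $\rho$. From each, take a shortest path of length $R=\lfloor\rho/3\rfloor\ge\rho/6$. Different paths are at distance at least $R$.

*Reduction to testing.* On each of $b\le k$ paths we will give a list of non-negative vectors of mass $1/b$, at mutual EMD at least $\beta$. Form $f$ by adding independent uniform choices from the lists.

Two such sums that differ on $t$ paths are at EMD at least $t\beta$. Indeed, the optimal test function on each path can be shifted to take values in $[0,R]$. Together these functions are 1-Lipschitz on the union of the paths, so they extend to a 1-Lipschitz function on $G$.

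Rounding an estimate to the nearest such sum at most doubles its error. Hence $\mathrm{Err}_k(M)\ge b\beta/8$, provided that the sums lie in $\mathcal S_k$ and that every test for one choice, given the other choices, errs with probability at least $1/4$. The releases of $f$ and $f'$ satisfy
$$\mathrm{TV}(\mathbb P_f,\mathbb P_{f'})\le\tfrac12\|M(f-f')\|.\tag{2}$$
So a list of two vectors meets the testing condition whenever their difference $v$ has $\|Mv\|\le1$.

*Bounded $\Lambda$.* Take $b=\lfloor k/2\rfloor$ and the vectors $e_0/b$ and $e_0/b+w(e_R-e_0)$, where $w=\eta/(6R)\le1/k$. Then $\beta=\eta/6$, and $\|Mv\|\le1$ by (1). This proves both claims when $\Lambda$ is below any fixed absolute constant.

*Large $\Lambda$.* Let $\ell=\lfloor\Lambda/2\rfloor\ge8$. Let $h_\ell$ be the largest power of two not exceeding $R/4$, and put $h_i=2^{i-\ell}h_\ell$. Since $\rho=2^{\Lambda-2}k\eta$, for large $\Lambda$ we have
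$$h_1\ge 2^{\Lambda/2}k\eta/96\ge2k\eta\sqrt{\ell\ln\ell}.$$
This makes all the vectors below non-negative. On each path choose $x$ by Lemma 6.

For (a), choose $h=h_i$ with $\|MD_{x,h}\|\le4/(\eta\sqrt\ell)$. Put $b=\lfloor k/2\rfloor$, $\beta=\eta\sqrt\ell/4$ and $w=\beta/h$. The vectors
$$(1/b-w)e_{x-h}+we_{x+h},\qquad(1/b-2w)e_{x-h}+2we_x\tag{3}$$
differ by $\beta D_{x,h}$, whose image has norm at most 1.

For (b), put $b=\lfloor k/3\rfloor$ and $\beta=\eta\sqrt{\ell\ln\ell}/8$. Use the $\ell$ vectors $e_x/b+\beta D_{x,h_i}$. For $i<i'$, the test function $y\mapsto(d(x,y)-h_i)_+$ shows that the $i$th and $i'$th are at EMD at least $\beta$. The mean Kullback–Leibler divergence of their releases from that of $e_x/b$ is at most
$$\frac{\beta^2}{2\ell}\cdot\frac{16}{\eta^2}=\frac{\ln\ell}8.$$
This bounds the mutual information between $i$ and the release. By Fano's inequality, every test errs with probability at least $1-\frac18-\frac{\ln2}{\ln\ell}>\frac14$. ∎

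### 2.3 Other Types of Noise

Part (a) also holds for Laplace noise and for correlated noise under pure differential privacy.

**Proposition 8.** *Set $\eta=\alpha/\epsilon$ in the definitions of $k_*$ and $\Lambda_k$. Let $Z$ have any positive continuous density $p$, not depending on $f$, and suppose $Mf+Z$ is $(\epsilon,0)$-differentially private. For $2\le k<k_*$, every estimator has worst case expected error at least $ck\eta\sqrt{\Lambda_k}$ on $\mathcal S_k$.*

**Proof.** On zero-sum vectors define $|v|=\max\{\|v\|_E/\alpha,\|v\|_1/2\}$. Each $v$ with $|v|\le1$ is a difference of neighbours. Iterating the privacy guarantee therefore gives $|\ln p(z+Mv)-\ln p(z)|\le\epsilon(|v|+1)$. Put
$$g(z)=\inf_v\{\ln p(z+Mv)+\epsilon|v|\}.$$
Then $\ln p-\epsilon\le g\le\ln p$ and $|g(z+Mv)-g(z)|\le\epsilon|v|$. The density $\tilde p\propto e^g$ is at most $e^\epsilon p$, so it suffices to prove the bound for noise with density $\tilde p$.

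By the theorems of Rademacher and Fubini, for almost every $z$ the derivative $\partial_{Mv}g(z)$ exists, is linear in $v$, and is at most $\epsilon|v|$ in absolute value. Thus $\int(\partial_{Mv}g)^2\tilde p=\|M'v\|^2$ for a matrix $M'$ satisfying (1). Moreover,
$$\int|\tilde p(z+Mv)-\tilde p(z)|\,dz\le\int|\partial_{Mv}g|\,\tilde p\le\|M'v\|,$$
which is (2) with $M'$ on the right. The proof of Theorem 7(a) used only (1) and (2). ∎

This separates noisy sensors from a trusted curator. On the $s\times s$ grid, the doubling dimension bound of [3] and the net mechanism of [5, Proposition 2.16 and Lemma 4.1] give a curator error $O(k\eta\log\log s)$. For fixed $k\ge2$ and $\eta$, Proposition 8 gives error $\Omega(\sqrt{\log s})$.

## 3 Recovery Algorithm

### 3.1 Measuring at Many Scales

Fix $k$ and write $\Lambda=\Lambda_k$. We may assume $k\eta\le\operatorname{diam}G$, since otherwise a fixed guess meets all our upper bounds. Put
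$$r=\max\{\rho_k,k\eta\},\quad j_0=\lfloor\log k\eta\rfloor,\quad j_1=\lfloor\log r\rfloor,\quad J=\lfloor\log\operatorname{diam}G\rfloor+1.$$
There are at most $\Lambda$ levels $j$ with $j_0\le j\le j_1$. For $0\le j\le J$, let $N_j$ be a maximal set of vertices at mutual distance at least $2^j$. By doubling, a ball of radius $C2^j$ contains $O(1)$ points of $N_j$. We use this throughout. We also have
$$|N_j|\le Ck2^{j_1-j}\qquad(j_1\le j\le J).\tag{4}$$
To see this, cover $G$ by $k$ balls of radius $r$. If $2^j\le4r$, each contains $O(1)$ points of $N_j$. Otherwise, take a shortest path of length $2^{j-2}$ from each point of $N_j$. These paths are more than $2r$ apart. Each ball meets at most one of them, in at most $3r$ vertices, so $|N_j|2^{j-2}\le3rk$.

**Definition 9.** Let $\Gamma\ge4$ depend only on $K$. A *node* is a pair $(j,u)$ with $u\in N_j$. A *link* is a triple $l=(j,u,u')$ with $u\in N_j$, $u'\in N_{j-1}$ and $d(u,u')\le\Gamma2^j$. A *cascade* consists of functions $\phi_{j,u},\chi_{j,u}$ for each node and $\psi_{j,u,u'}$ for each link, such that:

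1. Each function is at most $\Gamma$ in absolute value and vanishes outside $B(u,\Gamma2^j)$.
2. $\sum_u\phi_{j,u}=1$, $\ \sum_{u'}\psi_{j,u,u'}=\phi_{j,u}$ and $\sum_u\psi_{j,u,u'}=\phi_{j-1,u'}$.
3. $\chi_{j,u}\ge0$ everywhere, and $\chi_{j,u}\ge1$ on $B(u,3\cdot2^j)$.

The functions $\chi$ detect mass. The functions $\psi$ record how the mass at one level divides among the nodes of the next. Only $\chi$ needs to be non-negative, which will matter for diffusion.

Given $\tau\ge\eta$, put $\tau_j=\tau2^{\operatorname{dist}(j,[j_0,j_1])/2}$, so that
$$\sum_{j=0}^J\tau_j^{-2}\le2\Lambda/\tau^2.\tag{5}$$
The *cascade matrix* $M^\tau$ has rows $2^j\chi_{j,u}/\tau_j$ for $j_0\le j\le j_1$, and $2^j\psi_l/\tau_j$ for $j_0<j\le J$. After rescaling, its release consists of
$$W_{j,u}=2^j\langle f,\chi_{j,u}\rangle+\tau Z_{j,u},\qquad W_l=\langle f,\psi_l\rangle+2^{-j}\tau_jZ_l,$$
where the $Z$'s are independent standard normals.

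### 3.2 The Algorithm and its Error

For $j_0\le j<j_1$, give each node of level $j$ a nearest node of level $j+1$ as its parent. Let $b_0\ge1$ be a constant bounding the number of children. Put
$$\zeta=\tau\sqrt{8\ln(2b_0\Lambda)},\qquad B_{j,u}=B(u,(\Gamma+1)2^j).$$

> **Algorithm 1.**
>
> **Input:** the release of $M^\tau$.
>
> 1. Call a node with level in $[j_0,j_1]$ *active* if $W\ge\zeta$ at that node and at all its ancestors.
> 2. Visit the active nodes in order of increasing level. Select $(j,u)$ if $B_{j,u}$ is disjoint from the balls of all nodes selected so far. Let $X$ consist of $N_{j_1}$ and the selected vertices.
> 3. Choose $\{o\}=X_J\subseteq\dots\subseteq X_{j_0}\subseteq X$, where $X_j$ is a maximal $2^j$-separated subset of $X$. Let $\pi_j(u)$ be a point of $X_j$ nearest to $u$.
> 4. For each link $l=(j,u,u')$ with $j>j_0$, put $z_l=e_{\pi_{j-1}(u')}-e_{\pi_j(u)}$ if $d(u,X)\le(\Gamma+1)2^j$, and $z_l=0$ otherwise. Let $\tilde f=e_o+\sum_lW_lz_l$.
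>
> **Output:** a source vector $\hat f$ minimising $\|\hat f-\tilde f\|_E$.

The last step is a linear program, so the algorithm runs in polynomial time. Its guarantee does not require $f$ to be exactly sparse. Let $T=T_k(f)=\min_{f'\in\mathcal S_k}\mathrm{EMD}(f,f')$.

**Theorem 10.** *For every cascade and every source vector $f$,*
$$\mathbb E\,\mathrm{EMD}(f,\hat f)\le C\big(T+k\tau\sqrt{\log\Lambda}\big).$$

We need two lemmas. The first says that $X$ is small and lies close to the sources.

**Lemma 11.** *We have $\mathbb E|X|\le C(k+T/\zeta)$ and $\mathbb E\sum_xf(x)d(x,X)\le C(T+k\zeta)$.*

**Proof.** Choose a set $F$ of at most $k$ vertices with $\sum_xf(x)d(x,F)=T$. Call a node *heavy* if $2^j\langle f,\chi_{j,u}\rangle\ge\zeta/2$, and *light* otherwise. If a node is heavy and $B_{j,u}$ misses $F$, then
$$\sum_{x\in B_{j,u}}f(x)d(x,F)\ge2^j\langle f,\chi_{j,u}\rangle/\Gamma\ge\zeta/(2\Gamma).$$
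Put $H=k+2\Gamma T/\zeta$. A family of heavy nodes whose balls cover each vertex at most $t$ times therefore has at most $tH$ members. In particular, each level has at most $CH$ heavy nodes, and at most $H$ heavy nodes are selected in total.

A light node has $W\ge\zeta$ with probability at most $e^{-\zeta^2/(8\tau^2)}=1/(2b_0\Lambda)$. Every active light node ends a downward path of light nodes that all have $W\ge\zeta$. This path starts at level $j_1$ or at a child of a heavy node, so by (4) there are at most $CH\Lambda$ possible starts. The expected number of active light nodes is at most
$$CH\Lambda\sum_{i\ge1}b_0^{i-1}(2b_0\Lambda)^{-i}\le CH.$$
Together with (4), this proves the first claim.

For the second, step 2 ensures that $d(u,X)\le C2^j$ for every active $(j,u)$. Partition the vertices into sets $F_z$ according to a nearest point $z\in F$. Let $T_z=\sum_{x\in F_z}f(x)d(x,z)$.

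Fix $z$. Let $u_{j_0}\in N_{j_0}$ be nearest to $z$, and let $(j,u_j)$ be its ancestors. Then $d(z,u_j)<2^{j+1}$, so $\chi_{j,u_j}\ge1$ on $B(z,2^j)$. If all these nodes are active then $d(z,X)\le C2^{j_0}$. Otherwise let $j$ be the highest level with $W_{j,u_j}<\zeta$. Either $j=j_1$ or the parent is active, so $d(z,X)\le C2^j$. Also,
$$2^jf(F_z)\le2^jf(B(z,2^j))+T_z\le\zeta+\tau|Z_{j,u_j}|+T_z.$$
In both cases,
$$\sum_{x\in F_z}f(x)d(x,X)\le T_z+f(F_z)d(z,X)\le C\Big(T_z+2^{j_0}f(F_z)+\zeta+\tau\max_j|Z_{j,u_j}|\Big).$$
The maximum is over at most $\Lambda$ fixed normals, so its mean is at most $\sqrt{2\ln(2\Lambda)}\le\zeta/\tau$. Sum over $z$ and use $2^{j_0}\le k\eta\le k\zeta$. ∎

The second lemma says that only $O(|X|)$ links contribute noise, however many levels there are.

**Lemma 12.** *For a link of level $j$ we have $\|z_l\|_E\le C2^j$. At most $C|X|$ of the $z_l$ are non-zero. For every vertex $x$,*
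$$\Big\|e_o+\sum_l\psi_l(x)z_l-e_x\Big\|_E\le C\big(2^{j_0}+d(x,X)\big).$$

**Proof.** We always have $d(u,\pi_j(u))\le d(u,X)+2^j$. So if $z_l\ne0$, its two endpoints are within $C2^j$ of $u$. This gives the first claim.

Define the height of a point of $X_{j_0}$ to be the largest $i$ for which it lies in $X_i$. The two endpoints of a non-zero $z_l$ are distinct points of $X_{j-1}$. If the smaller of their heights is $i$, then both lie in $X_i$, so $2^{j-1}\le2^i\le C2^j$. Charge $l$ to an endpoint of height $i$. Each point is charged at $O(1)$ levels, by $O(1)$ links per level. This gives the second claim.

Finally, let $i\ge j_0$ be least with $2^i\ge d(x,X)$. If $j>i$ and $\psi_l(x)\ne0$, then $d(u,X)\le(\Gamma+1)2^j$, so the first case of step 4 applies. By property 2 of a cascade, these levels telescope:
$$e_o+\sum_{l:\,j>i}\psi_l(x)z_l=\sum_u\phi_{i,u}(x)e_{\pi_i(u)}.$$
The right side has $O(1)$ bounded coefficients that sum to 1, placed within $C2^i$ of $x$. It is therefore within $C2^i$ of $e_x$. The remaining levels contribute at most $\sum_{j\le i}C2^j\le C2^i$. ∎

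**Proof of Theorem 10.** The $Z_l$ are independent of $X$. Lemma 12 gives
$$\mathbb E\big[\|\tilde f-f\|_E\,\big|\,X\big]\le C\Big(2^{j_0}+\sum_xf(x)d(x,X)+\tau|X|+\sum_{j>j_1}\tau_j|N_j|\Big).$$
The last sum is at most $Ck\tau$ by (4). By Lemma 11, the expectation is at most $C(T+k\zeta)$. The final projection at most doubles the error. ∎

### 3.3 An Optimal Matrix

**Corollary 13.** *For every $k$ there are a private matrix and an estimator such that, for all source vectors $f$,*
$$\mathbb E\,\mathrm{EMD}(f,\hat f)\le C\Big(T_k(f)+k\eta\sqrt{\Lambda_k\log\Lambda_k}\Big).\tag{6}$$

**Proof.** Let $\theta_{j,u}=(2-d(\cdot,u)/2^j)_+$, so that $1\le\sum_u\theta_{j,u}\le C$. The functions
$$\phi_{j,u}=\frac{\theta_{j,u}}{\sum_w\theta_{j,w}},\qquad\psi_{j,u,u'}=\phi_{j,u}\phi_{j-1,u'},\qquad\chi_{j,u}=\min\{1,(4-d(\cdot,u)/2^j)_+\}$$
form a cascade with $\Gamma=4$, and they are $C2^{-j}$-Lipschitz. Across an edge, $O(1)$ rows of $M^\tau$ change at level $j$, each by at most $C/\tau_j$. By (5) and Lemma 4, $M^\tau$ is private for $\tau=C\eta\sqrt\Lambda$. Now apply Theorem 10. ∎

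**Proof of Theorem 3.** For $2\le k<k_*$, combine Theorem 7 and Corollary 13. For $k\ge k_*$, use Theorem 7 with $k_*-1$ sources, and Corollary 13 with parameter $k_*$. Here $\Lambda_{k_*}=2$, and $T_{k_*}(f)\le\rho_{k_*}\le k_*\eta$ for every $f$.

For $k=1$, the lower bound follows from (1) and (2) for two vertices at distance $\lfloor\eta\rfloor$. The upper bound uses Assouad's construction [2]. Take the rows $c2^{(j+j_0)/2}\chi_{j,u}/\eta$ for $j_0\le j\le J$, with $\chi$ as in Corollary 13. This matrix is private for small $c$, because $\sum_{j\ge j_0}2^{j_0-j}\le2$.

If $d(x,y)\ge5\eta$, the level with $5\cdot2^j\le d(x,y)<10\cdot2^j$ gives $\|M_x-M_y\|^2\ge c\,d(x,y)/\eta$. Output the point of $N_{j_0}$ whose column is nearest to $\tilde y$. For a source at $x$, one of these columns is within 1 of $M_x$. A Gaussian tail bound then shows that $y$ is output with probability at most $Ce^{-cd(x,y)/\eta}$. The number of candidates within $t\eta$ of $x$ is bounded by a polynomial in $t$, so the expected error is $O(\eta)$. ∎

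## 4 Diffusion on the Cycle

A *diffusion matrix* $A$ stacks finitely many blocks $\sigma_i^{-1}e^{-t_iL}$. In other words, a sensor at every vertex reports the temperature at time $t_i$ with noise of standard deviation $\sigma_i$. The graph model of [11] has one reading time. We first show that a few times are not enough, even on the periodic version of the interval.

**Theorem 14.** *Let $G$ be a cycle with $n\ge8\eta$. Every private diffusion matrix with $p$ reading times satisfies*
$$\mathrm{Err}_2(A)\ge c\eta(n/\eta)^{1/(2p+1)},$$
*where $c$ is absolute.*

**Proof.** The eigenvalue of $L$ at frequency $\xi\in(2\pi/n)\mathbb Z\cap(-\pi,\pi]$ is $\lambda(\xi)=4\sin^2(\xi/2)\asymp\xi^2$. Give the non-zero frequencies probabilities proportional to $e^{-2t\lambda(\xi)}$, and let $s=s(t)=\min\{n,\max\{1,\sqrt t\}\}$. Then
$$\mathbb P_t(|\xi|\ge1/s)\ge c,\qquad\mathbb E_t\,\xi^4\le Cs^{-4}.\tag{7}$$
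Indeed, for $t\le n^2$, comparison with a Gaussian integral gives $\sum_{\xi\ne0}\xi^ae^{-2t\lambda(\xi)}\le Cns^{-a-1}$ for $a=0,4$. The frequencies with $1/s\le|\xi|\le8/s$ have total weight at least $cn/s$. For $t>n^2$, every non-zero frequency has $|\xi|\ge1/n$, and $\mathbb E_t\,\xi^4$ is non-increasing in $t$.

By Parseval's identity there are $m_i\ge0$ such that $\|Av\|^2=\sum_im_i\mathbb E_{t_i}|\hat v(\xi)|^2$ for all zero-sum $v$. Put $s_i=\max\{s(t_i),\eta\}$. By (1), $\|A(e_h-e_0)\|\le2$ for $1\le h\le\lceil\eta\rceil$. The average of $2-2\cos h\xi$ over these $h$ is at least $c\min\{1,\eta^2\xi^2\}$. So (7) gives
$$\sum_im_i/s_i^2\le C/\eta^2.$$

Next, $|\hat D_{0,h}(\xi)|\le\min\{4/h,h\xi^2\}$. For an integer $h\in[\eta,n/4]$, use the first bound when $s_i\le h$, and the second with (7) when $s_i>h$. We obtain
$$\|AD_{0,h}\|\le\frac C\eta\max_i\min\{s_i/h,\;h/s_i\}.$$

Let $\mu=(n/8\eta)^{1/(2p+1)}$. The endpoints of the closed interval $[\eta\mu,n/8]$ have ratio $\mu^{2p}$, so the $p$ open intervals $(s_i/\mu,s_i\mu)$ cannot cover it. Round an uncovered point up to an integer $h\le n/4$. Then $\|AD_{0,h}\|\le C_1/(\eta\mu)$ for an absolute $C_1\ge2$. Now apply (2) to the pair (3), with $b=1$ and $\beta=\eta\mu/C_1\le h/2$. ∎

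Thus error $\eta\cdot\mathrm{polylog}(n/\eta)$ requires $\Omega(\log(n/\eta)/\log\log(n/\eta))$ reading times.

## 5 Diffusion on Graphs

With logarithmically many reading times, diffusion matches the best matrix. Suppose $G$ is vertex-transitive, and let $V(s)$ be the number of vertices in a ball of radius $s$. In the notation of Section 3, let $A^\tau$ stack the blocks
$$\sqrt{\omega_j}\,e^{-4^jL},\qquad\omega_j=4^jV(2^j)/\tau_j^2,\qquad0\le j\le J.$$
So the sensors report at time $4^j$ with noise of standard deviation $\omega_j^{-1/2}$.

**Theorem 15.** *Let $G$ be vertex-transitive, and let $\tau=C\eta\sqrt{\Lambda_k}$ for a suitable $C$. Then $A^\tau$ is private, and an estimator computed from its release satisfies (6). Consequently, if $k_*\ge4$, then for every $k\ge3$ some private diffusion matrix has*
$$\mathrm{Err}_k(A)\le C\cdot\mathrm{Opt}_k.$$

The proof is in the Appendix. It builds a cascade from polynomials in $L$ and shows that its release can be simulated from the temperatures. Reflection extends the result to an insulated interval or room.

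**Corollary 16.** *On the grid $\{1,\dots,s\}^D$, a private diffusion matrix with $O(\log(Ds))$ reading times attains (6), with $C$ depending only on $D$.*

**Proof.** Let $\varpi$ fold the torus $\mathbb Z_{2s}^D$ onto the grid by reflection. The lift $v\mapsto2^{-D}v\circ\varpi$ intertwines the two Laplacians and multiplies Euclidean norms by $2^{-D/2}$. Neither lifting nor folding increases the EMD.

Apply Theorem 15 on the torus with parameter $2^Dk$. Lifting a set of $k$ centres shows that the resulting values of $\Lambda$ and $T$ are at most $\Lambda_k$ and $T_k(f)$. On the grid, use the same times with noise larger by $2^{D/2}$. This matrix has the same quadratic form as the torus matrix composed with the lift. It is therefore private, and it simulates the torus release by Lemma 5. Fold the resulting estimate back to the grid. ∎

Some hypothesis beyond doubling is needed. The next example consists of two communities joined by one edge.

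**Proposition 17.** *Let $G$ be two copies of $\mathbb Z_s^3$ whose origins $o,o'$ are joined by an edge. For large $s$, every private diffusion matrix has $\mathrm{Err}_1(A)\ge cs$, while $\mathrm{Opt}_1\le C\eta$. The constants are absolute.*

**Proof.** The doubling constant is bounded, so the upper bound follows from the proof of Theorem 3. Let $L_0$ be the Laplacian of one torus and $p(t)=e^{-tL_0}(o,o)$. Its Fourier expansion gives
$$p(t)\asymp(1+t)^{-3/2}+s^{-3},\qquad p(t)-s^{-3}\le Cp(t)e^{-ct/s^2}.$$
On vectors that change sign when the copies are swapped, $L$ acts as $L_0+2e_oe_o^\top$. The Feynman–Kac formula, with Jensen's inequality for the walk conditioned to be at $o$ at time $t$, gives
$$\|e^{-tL/2}(e_o-e_{o'})\|^2\ge2p(t)\exp\Big(-2\int_0^t\frac{p(a)p(t-a)}{p(t)}\,da\Big)\ge cp(t)e^{-Ct/s^3}.$$

Now let $v=e_x-e_{-x}$ in the first copy, where $x=(\lfloor s/4\rfloor,0,0)$. This vector stays odd under diffusion on the torus, so it vanishes at $o$ and sends no heat across the extra edge. Hence
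$$\|e^{-tL/2}v\|^2\le4(p(t)-s^{-3})\le Cp(t)e^{-ct/s^2}.$$
For large $s$, comparing these bounds at each reading time gives $\|Av\|\le C\|A(e_o-e_{o'})\|$, which is at most $C$ by (1). The releases of $e_x$ and $e_{-x}$ then have total variation distance at most $1-c$, although $d(x,-x)\ge cs$. ∎

This example uses the same noise level at all sensors at each time. We do not know whether sensor-dependent noise makes diffusion optimal on every doubling graph.

## 6 Appendix

We prove Theorem 15 using three lemmas. Throughout, $G$ is vertex-transitive, so $V(2s)\le KV(s)$ for all $s>0$. In particular the degree is less than $K$, and the spectrum of $L$ lies in $[0,2K]$. Also,
$$\omega_j\le8K\omega_{j-1}.\tag{8}$$
Let $\nu$ be the least integer with $4^\nu\ge16K$.

**Lemma 18.** *For $s\ge1$, we have $\frac1n\operatorname{tr}(I+s^2L)^{-\nu}\le C/V(s)$.*

**Proof.** Let $U$ be the operator that averages over balls of radius $s$. Choose $x$ uniformly, then $y$ uniformly in $B(x,s)$, and then a uniform shortest path between them. By transitivity, each vertex, and hence each edge, lies on this path with probability at most $(s+1)/n\le2s/n$. Cauchy–Schwarz along the path gives
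$$\|g-Ug\|^2\le n\,\mathbb E(g(x)-g(y))^2\le2s^2\langle g,Lg\rangle.$$
So $\|Ug\|\ge\|g\|/2$ on the span of the eigenvectors with eigenvalue at most $1/(8s^2)$. The squared Frobenius norm of $U$ is $n/V(s)$, so there are at most $4n/V(s)$ such eigenvalues. This count also holds for $s<1$, where $V(s)=1$.

Replacing $s$ by $2^{-i}s$ shows that at most $4K^in/V(s)$ eigenvalues are at most $4^i/(8s^2)$. The trace is therefore at most $C\sum_{i\ge0}4^{-i\nu}K^in/V(s)\le Cn/V(s)$. ∎

Write $\lambda=2K\sin^2\theta$ with $0\le\theta\le\pi/2$. Put $S_0=1$ and, for $j\ge1$,
$$P_j(\lambda)=\cos^{2\nu}(2^{j-1}\theta),\qquad S_j(\lambda)=P_1(\lambda)\cdots P_j(\lambda)=\Big(\frac{\sin2^j\theta}{2^j\sin\theta}\Big)^{2\nu}.$$
Since $\cos2\theta=1-\lambda/K$, these are polynomials in $\lambda$ of degree at most $\ell_j=\nu(2^j-1)$. They equal 1 at $\lambda=0$ and take values in $[0,1]$. Moreover,
$$S_j(\lambda)\le\big(2K/(4^j\lambda)\big)^\nu.\tag{9}$$
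We use the same letters for the symmetric matrices $P_j(L)$ and $S_j(L)$. They preserve constants, and their $(x,y)$ entries vanish when $d(x,y)>\ell_j$. By transitivity, (9) and Lemma 18,
$$\|S_je_x\|^2=\tfrac1n\operatorname{tr}S_j^2\le C/V(2^j).\tag{10}$$
Each row of $S_j$ has at most $CV(2^j)$ non-zero entries. So there is a constant $C_0\ge1$ with $\|S_jg\|_\infty\le C_0\|g\|_\infty$ for all $j$ and $g$.

Partition the vertices into sets $Q_{j,u}\subseteq B(u,2^j)$, for $u\in N_j$, and define
$$\phi_{j,u}=S_j1_{Q_{j,u}},\qquad\psi_l=S_{j-1}h_l,\qquad h_l=1_{Q_{j-1,u'}}\cdot P_j1_{Q_{j,u}}.$$

The function $\chi$ needs more care, because $S_j$ may have negative entries. We cover the negative part of a smoothed indicator with further smoothed indicators of larger balls. Let $q=C_0/(C_0+1)$, and fix an integer $a_0=a_0(K)$ with $q^{a_0}\le1/(16K)$. For a node $(j,u)$ and integers $a\ge0$, put
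$$j(a)=\max\{0,j-\lfloor a/a_0\rfloor\},\qquad r_0=3\cdot2^j,\qquad r_{a+1}=r_a+2\ell_{j(a)}.$$
Define
$$g_a=S_{j(a)}1_{B(u,\,r_a+\ell_{j(a)})},\qquad\chi_{j,u}=\sum_{a\ge0}q^ag_a.$$

**Lemma 19.** *These functions form a cascade.*

**Proof.** The function $h_l$ vanishes unless $d(u,u')\le C2^j$. Property 2 follows from $S_{j-1}P_j=S_j$ and the preservation of constants.

We have $|\phi_{j,u}|\le C_0$ and $|\chi_{j,u}|\le C_0/(1-q)$. Since $\|h_l\|^2\le V(2^j)$, (10) gives $|\psi_l|\le C$. Since $\ell_0=0$, every $r_a$ is at most $(3+4a_0\nu)2^j$. So all the functions vanish outside $B(u,C2^j)$, which proves property 1.

The function $g_a$ equals 1 on $B(u,r_a)$, vanishes outside $B(u,r_{a+1})$, and is at least $-C_0$ everywhere. Hence $\chi_{j,u}\ge1$ on $B(u,r_0)$. At an arbitrary vertex $x$, let $a$ be the first index with $g_a(x)\ne0$, if there is one. Then $x\in B(u,r_{a+1})$, so $g_{a'}(x)=1$ for all $a'>a$. Thus
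$$\chi_{j,u}(x)\ge q^a\Big(-C_0+\frac q{1-q}\Big)=0.\qquad∎$$

**Lemma 20.** *For this cascade, $\|M^\tau v\|\le C_2\|A^\tau v\|$ for all $v$, where $C_2\ge1$ depends only on $K$.*

**Proof.** At level $j$, the functions $h_l$ have squared norm at most $V(2^j)$, and each vertex lies in $O(1)$ of their supports. By Cauchy–Schwarz on each support,
$$\sum_{l\text{ of level }j}\langle v,\psi_l\rangle^2=\sum_{l\text{ of level }j}\langle S_{j-1}v,h_l\rangle^2\le CV(2^j)\|S_{j-1}v\|^2.$$
For each $a$, the same argument applies to the balls that define $g_a$. Since $j(a)=i$ forces $a\ge a_0(j-i)$, Cauchy–Schwarz in $a$ gives
$$\sum_u\langle v,\chi_{j,u}\rangle^2\le CV(2^j)\sum_aq^a\|S_{j(a)}v\|^2\le CV(2^j)\sum_{i\le j}(16K)^{i-j}\|S_iv\|^2.$$
Multiply both bounds by $4^j/\tau_j^2$, sum over $j$, and use (8). We obtain
$$\|M^\tau v\|^2\le C\sum_{j=0}^J\omega_j\|S_jv\|^2.$$

By the spectral theorem, it remains to show that for $0\le\lambda\le2K$,
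$$\sum_{j=0}^J\omega_jS_j(\lambda)^2\le C\sum_{j=0}^J\omega_je^{-2\cdot4^j\lambda}.$$
Let $i\le J$ be largest with $4^i\lambda\le2K$. For $j\le i$ we have $S_j(\lambda)^2\le1\le e^{4K}e^{-2\cdot4^j\lambda}$. By (8) and (9), the terms with $j>i$ sum to at most
$$\omega_i\sum_{j>i}(8K)^{j-i}(16K)^{-(j-i-1)}\le C\omega_i\le C\omega_ie^{-2\cdot4^i\lambda}.\qquad∎$$

**Proof of Theorem 15.** The sum of $\|e^{-tL}(e_x-e_y)\|^2$ over all edges is $\operatorname{tr}(Le^{-2tL})$. By transitivity, the sum over the edges at any one vertex is $\frac2n\operatorname{tr}(Le^{-2tL})$. Since $t\lambda e^{-2t\lambda}\le C(1+t\lambda)^{-\nu}$, Lemma 18 and (5) show that on every edge
$$\|A^\tau(e_x-e_y)\|^2\le C\sum_j\frac{\omega_j}{4^jV(2^j)}=C\sum_j\tau_j^{-2}\le\frac{C\Lambda}{\tau^2}.$$
By Lemma 4, $A^\tau$ is private for $\tau=C\eta\sqrt\Lambda$.

Since $M^{C_2\tau}=M^\tau/C_2$, Lemmas 5 and 20 let us simulate the release of $M^{C_2\tau}$ from that of $A^\tau$. Lemma 19 and Theorem 10 then give (6). The comparison with $\mathrm{Opt}_k$ follows from Theorem 3, using the parameter $k_*$ in place of $k$ when $k\ge k_*$. ∎
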